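# One Subtraction Suffices: A Simpler Proof of GoldFinger's Jaccard Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a *short* and *self-contained* proof of the main theorem on GoldFinger, which bounds how far Jaccard's index moves when two sets are hashed into bit arrays. We write the inclusion–exclusion formula before and after hashing, and subtract. The result is an exact expression for the error, from which both sides of the bound can be read. For any hash function that causes $\kappa$ collisions on a union of $\ell\ge 1$ items, the error lies between $-\kappa/\ell$ and $2\kappa/\ell$. The published theorem has the same lower bound, and the weaker upper bound $3\kappa/\ell+O((\kappa/\ell)^2)$ for $\kappa\le\ell/2$. Over all sets, array lengths and hash functions, our constants 1 and 2 are optimal.

**Index Terms**—Jaccard's index, fingerprint, hash collisions, inclusion–exclusion

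## 1 Introduction

Building a K-Nearest-Neighbor (KNN) graph requires comparing many pairs of user profiles, often with Jaccard's index. GoldFinger, due to Guerraoui, Kermarrec, Niot, Ruas and Taïani [1], makes these comparisons cheap. It hashes each profile into a short bit array, or *fingerprint*, and evaluates the index on the fingerprints.

Hashing distorts the index, since distinct items may land on the same bit. The main theorem of [1] (its Theorem 1) bounds this distortion in terms of the number of collisions. Its proof examines how collisions enlarge or shrink the intersection of the two profiles. It then estimates a perturbed fraction, using a separate argument in each direction.

In this paper, we avoid both tasks. We count collisions only in the two profiles and in their union, and observe that these three counts determine the error exactly once the set sizes are fixed.

Our contributions are as follows: (1) we prove Theorem 1 of [1], for every hash function, from a single identity; (2) the same proof lowers the constant 3 to 2, and needs neither the second-order term nor the hypothesis $\kappa\le\ell/2$; (3) we show that the resulting constants are optimal in the worst case. For completeness, we also prove the companion concentration bound for fully random hash functions (Theorem 2 of [1]), by a standard method.

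We review earlier work (Sec. 2) and then give the proofs (Sec. 3). We compare our argument with the published one (Sec. 4), establish optimality (Sec. 5), and conclude (Sec. 6).

## 2 Related work

The closest works are *GoldFinger* [1] and *Cluster-and-Conquer* [2]. The latter contains the same two bounds, with the same argument, for the probability that two users fall into one cluster. We know of no other proof of the two-sided bound, and use this one as our baseline. The proof of our Theorem 2 takes from [2] the idea of revealing hash values one at a time, and combines it with the textbook exponential-moment method [3].

Applying inclusion–exclusion to fingerprints is an established idea. It underlies the definition of GoldFinger's estimator, and the corrected estimators of Swamidass and Baldi [4] and of *BinSketch* [5]. These works use it to build an estimator, while we use it to compute an estimator's error. The *Bitmap Filter* [6] relies on the fact that hashing cannot enlarge a symmetric difference. This fact offers another route to the lower bound, but we do not need it.

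Recently, *fpsketch* [7, Prop. B.5(a)] gave an exact error formula for *count* fingerprints, in which entries that share a bin are added. That formula is a close relative of our identity (3), and formally matches the case in which neither profile has an internal collision. Its error is never negative. Bit arrays merge colliding items instead of adding them, so the error can have either sign, and our identity has two further terms to account for this.

## 3 Problem, Intuition, and Approach

### 3.1 Notations and problem definition

Let $P_1$ and $P_2$ be two finite subsets (*profiles*) of a set of items $I$, not both empty. Let $h:I\to\{0,\dots,b-1\}$ be any function. We identify the fingerprint of $P_i$ with its set of non-zero positions, $B_i=h(P_i)$. Jaccard's index and GoldFinger's estimate of it are

$$J=\frac{|P_1\cap P_2|}{|P_1\cup P_2|},\qquad \widehat J=\frac{|B_1\cap B_2|}{|B_1\cup B_2|}.$$

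The *number of collisions* in a finite set $X\subseteq I$ is $|X|-|h(X)|$. We write $\kappa_1$, $\kappa_2$ and $\kappa$ for the numbers of collisions in $P_1$, $P_2$ and $P_1\cup P_2$, and put $\ell=|P_1\cup P_2|$. As $B_1\cup B_2=h(P_1\cup P_2)$, these definitions say that

$$|B_i|=|P_i|-\kappa_i,\qquad |B_1\cup B_2|=\ell-\kappa\ \ge 1.$$

Our goal is Theorem 1 of [1], which asserts that

$$J-\frac{\kappa}{\ell}\le\widehat J,\qquad\text{and, if }\kappa\le\frac{\ell}{2},\qquad \widehat J\le J+3\,\frac{\kappa}{\ell}+O\!\left(\Big(\frac{\kappa}{\ell}\Big)^{2}\right). \tag{1}$$

### 3.2 Intuition

Intersections behave badly under hashing, because $h(P_1)\cap h(P_2)$ may be larger than $h(P_1\cap P_2)$. Unions have no such defect. We therefore work with $1+J$, which equals $(|P_1|+|P_2|)/|P_1\cup P_2|$ and involves no intersection. Adding 1 to both $J$ and $\widehat J$ leaves their difference unchanged.

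### 3.3 Formal analysis of the estimator

**Theorem 1.** *For any two finite profiles that are not both empty, and any function $h$,*

$$J-\frac{\kappa}{\ell}\ \le\ \widehat J\ \le\ J+2\,\frac{\kappa}{\ell}. \tag{2}$$

*In particular, (1) holds.*

*Proof.* Applying $|X\cup Y|+|X\cap Y|=|X|+|Y|$ to the profiles, and then to the fingerprints, gives

$$\begin{aligned}\ell\,(1+J)&=|P_1|+|P_2|,\\ (\ell-\kappa)(1+\widehat J\,)&=|P_1|+|P_2|-\kappa_1-\kappa_2 .\end{aligned}$$

Subtracting, we obtain

$$\ell\,(\widehat J-J)=(1+\widehat J\,)\,\kappa-(\kappa_1+\kappa_2). \tag{3}$$

Adding an item to a set adds at most one position to its image, and so cannot decrease its number of collisions. Hence $0\le\kappa_i\le\kappa$. Since also $0\le\widehat J\le1$, the right-hand side of (3) is a number in $[\kappa,2\kappa]$ minus a number in $[0,2\kappa]$. It therefore lies in $[-\kappa,2\kappa]$. □

Theorem 1 involves no randomness. When $h$ is random, it is used together with the following tail bound on $\kappa$, which is due to [1], [2].

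**Theorem 2.** *Suppose that the values of $h$ on the $\ell\ge1$ items of $P_1\cup P_2$ are independent and uniform in $\{0,\dots,b-1\}$. Then, for every $d>0$,*

$$\mathbb P\left[\frac{\kappa}{\ell}<(1+d)\frac{\ell-1}{2b}\right]\ \ge\ 1-\left(\frac{e^d}{(1+d)^{1+d}}\right)^{\frac{\ell(\ell-1)}{2b}}. \tag{4}$$

*Proof.* Fix an order on the items, and let $K_j$ be the number of collisions among the first $j$ of them, so that $K_0=0$ and $K_\ell=\kappa$. These $j$ items occupy at most $j$ positions. Conditionally on their hash values, $K_{j+1}-K_j$ is thus 1 with probability at most $j/b$, and 0 otherwise. It follows that

$$\mathbb E\big[(1+d)^{K_{j+1}}\big]\le\Big(1+\frac{dj}{b}\Big)\,\mathbb E\big[(1+d)^{K_j}\big]\le e^{dj/b}\,\mathbb E\big[(1+d)^{K_j}\big].$$

Iterating over $j=0,\dots,\ell-1$ gives $\mathbb E[(1+d)^\kappa]\le e^{d\mu}$, where $\mu=\ell(\ell-1)/(2b)$. By Markov's inequality,

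$$\mathbb P\big[\kappa\ge(1+d)\mu\big]\le \frac{e^{d\mu}}{(1+d)^{(1+d)\mu}}.$$

The event in (4) is the complement of this one. □

To illustrate, take $\ell=256$, $b=1024$ and $d=0.5$. For a fully random $h$, Theorem 2 gives $\kappa/\ell<0.187$ with probability at least $0.968$. On this event, Theorem 1 yields

$$J-0.187\le\widehat J\le J+0.374 .$$

This is the interval reported in [1]. Its upper end follows from (2), but not from the statement (1), whose linear term at this threshold is already about $0.56$.

## 4 Comparison with the Published Proof

Write $x=\kappa/\ell$. The proof in [1], [2] has four steps.

1. It distinguishes collisions that enlarge the intersection from those that shrink it, to argue that $|B_1\cap B_2|$ is within $\kappa$ of $|P_1\cap P_2|$.
2. It divides by $\ell-\kappa$, which places $\widehat J$ between $\frac{J-x}{1-x}$ and $\frac{J+x}{1-x}$.
3. For the lower bound, it drops the denominator. This is valid when $J\ge x$. The case $J<x$ has to be settled separately, from $\widehat J\ge0$.
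4. For the upper bound, it assumes $x\le\frac12$, applies $\frac1{1-x}\le1+2x$, and expands the product.

Our proof uses none of these steps. Table 1 summarizes the differences.

**TABLE 1.** The two proofs of the main theorem.

| | Proof in [1], [2] | This paper |
|---|---|---|
| Fact needed about collisions | their effect on an intersection, in both directions | a subset has no more collisions than the whole set |
| Lower and upper bounds | separate estimates | read from one identity |
| Estimate of $1/(1-x)$ | needed | none |
| Cases or side conditions | sign of $J-x$; $x\le 1/2$ | none |
| Upper bound on $\widehat J-J$ | $3x+O(x^2)$ | $2x$ |

The main gain is in the argument. The constant 2 can also be extracted from the outcome of step 2 by clearing the denominator, although [1], [2] do not do so. That route still depends on step 1, which (3) makes unnecessary. Likewise, dropping the hypothesis $x\le\frac12$ removes a case but adds no information, since the upper bound in (2) exceeds 1 when $x>\frac12$.

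## 5 Going Beyond

Could a longer argument deliver better constants? Identity (3) shows where to look for the worst cases. The estimate is too high when collisions occur only between the profiles, and too low when they all occur inside both.

**Proposition 3.** *Let $1\le\kappa<\ell$ be integers, and suppose that $|I|\ge\ell$ and $b\ge\ell-\kappa$. Among the choices of $(P_1,P_2,h)$ with these values of $\ell$ and $\kappa$:*

*(i) if $\kappa\le\ell/2$, there is one with $\widehat J=J+2\kappa/\ell$;*

*(ii) there is one with $\widehat J=J-\left(1-\frac{1}{\ell-\kappa}\right)\frac{\kappa}{\ell}$.*

*Hence neither coefficient of $\kappa/\ell$ in (2) can be replaced by a smaller absolute constant.*

*Proof.* (i) Give the profiles $\ell-2\kappa$ common items and $\kappa$ private items each. Match the private items of $P_1$ one-to-one with those of $P_2$. Let $h$ assign a separate position to each matched pair and to each common item, using $\ell-\kappa$ positions in all. Then $B_1=B_2$, so $\widehat J=1$, while $J=1-2\kappa/\ell$.

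(ii) Take $P_1\subseteq P_2$ with $|P_1|=\kappa+1$ and $|P_2|=\ell$. Let $h$ send all of $P_1$ to one position, and each other item of $P_2$ to a position of its own. Then $\kappa_1=\kappa_2=\kappa$ and $\widehat J=1/(\ell-\kappa)$, and (3) gives the stated value.

The last claim follows from (i), and from (ii) by letting $\ell-\kappa$, and with it $|I|$ and $b$, grow. □

## 6 Conclusion

We have derived GoldFinger's error bound by subtracting two instances of inclusion–exclusion. The only further fact needed about collisions is that their number cannot decrease as a set grows. The proof applies to every hash function, implies the published theorem in full, and gives the optimal worst-case constants.
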